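# A square law for the modified Arnoldi approximation of Fréchet derivatives of matrix powers and logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Arnoldi method of Kressner and Oehme approximates $L_f(A,E)\mathbf b$, the action of the Fréchet derivative of a matrix function on a vector. Its error has been bounded through polynomial approximation on the numerical range of $A$. We determine how far this bound can be improved by taking the eigenvalues into account.

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite with simple eigenvalues, let $f$ be the logarithm or $x^\alpha$ with $-1\le\alpha<1$, $\alpha\ne0$, and let $E,\mathbf b$ be Gaussian. Let $\varepsilon_k$ be the minimax value of residual polynomials of degree $k$ on the spectrum. We prove that, with high probability, the error after $2k<n$ steps is of size $\varepsilon_k^2$, whereas the Lanczos error for $f(A)\mathbf b$ is of size $\varepsilon_{2k}$. Both estimates are two-sided. They hold in exact arithmetic, up to factors polynomial in the condition number and the inverse relative eigenvalue gap.

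Thus the numerical range cannot be replaced by the spectrum. For $A=\mathrm{diag}(1,\dots,n)$ the method attains asymptotically at most half as many digits as Lanczos, and for other spectra it needs asymptotically twice as many steps. Under the same assumptions, the Lanczos rate is recovered by merging the two bases of the method, which requires no further matrix-vector products. It is also recovered by finite difference and complex step approximations with a sufficiently small step.

## 1 Introduction

Let $f$ be analytic near the spectrum $\Lambda$ of $A\in\mathbb R^{n\times n}$. The Fréchet derivative $L_f(A,E)$ is the derivative of $t\mapsto f(A+tE)$ at $t=0$; see [9]. In large-scale sensitivity analysis and optimization, one needs its action on a vector $\mathbf b$ and can only afford products of $A$ and $E$ with vectors. The usual point of departure is the identity

$$
f(\mathcal A)\begin{bmatrix}0\\ \mathbf b\end{bmatrix}=\begin{bmatrix}L_f(A,E)\mathbf b\\ f(A)\mathbf b\end{bmatrix},\qquad \mathcal A=\begin{bmatrix}A&E\\0&A\end{bmatrix}. \tag{1}
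$$

Let $\Pi_k$ denote the polynomials of degree at most $k$. By (1), the upper and lower halves of the $m$th Krylov subspace of $\mathcal A$ span

$$
\mathcal U_m=\{L_p(A,E)\mathbf b: p\in\Pi_{m-1}\},\qquad \mathcal V_m=\{p(A)\mathbf b:p\in\Pi_{m-1}\}.
$$

We call $m$ the number of steps. Kressner and Oehme [12] compare the following approaches.

**Arnoldi for $\mathcal A$:** This returns an element of $\mathcal U_m$, however $E$ is scaled. Since $\mathcal A$ generically has Jordan blocks, the usual estimates require a polynomial to match both $f$ and $f'$ at the eigenvalues. Each outlying eigenvalue is then charged twice; compare [3].

**Modified Arnoldi:** The method proposed in [12] projects $\mathcal A$ onto $\mathcal U_m\times\mathcal V_m$. For symmetric $A$ with numerical range $W(A)$, its output $\mathbf y_m\in\mathcal U_m$ satisfies [12, Theorem 2.2]

$$
\|L_f(A,E)\mathbf b-\mathbf y_m\|_2\le 2\|\mathbf b\|_2\|E\|_F\min_{q\in\Pi_{m-2}}\max_{W(A)}|f'-q|. \tag{2}
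$$

When the eigenvalues are simple, both spaces generically fill $\mathbb R^n$ after $n+1$ steps, and the method terminates. One may therefore hope that it does not pay for the Jordan blocks.

**Finite differences and complex step:** These apply the Arnoldi method to $f(A+hE)\mathbf b$ or $f(A+\mathrm ihE)\mathbf b$ and form a difference quotient. It is left open in [12] whether the division by $h$ amplifies the Arnoldi error. Derivatives of Krylov iterations are studied in [5, 7] for conjugate gradients. For quadratic forms they are studied in [16], where the bound contains the sensitivity of the Lanczos basis as a factor.

For $f(A)\mathbf b$ itself, bounds on $W(A)$ are known to be pessimistic. For positive definite $A$ and Stieltjes and related functions, the Lanczos approximation is nearly the best one from $\mathcal V_m$ [4, 15], and it can converge superlinearly [1, 2]. As for linear systems [8], the relevant quantity is

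$$
\varepsilon_k=\min\Big\{\max_\Lambda|r| : r\in\Pi_k,\ r(0)=1\Big\}.
$$

We are not aware of a corresponding result for the modified Arnoldi method.

In this work, we determine the convergence of that method for

$$
f(x)=\log x\qquad\text{and}\qquad f(x)=x^\alpha,\quad -1\le\alpha<1,\ \alpha\neq0. \tag{3}
$$

Let $A$ be symmetric positive definite with simple eigenvalues, and let $E,\mathbf b$ be Gaussian. With high probability, Theorem 2.7 gives the following errors after $m$ steps, $2\le m<n$. They hold in exact arithmetic, up to factors polynomial in the condition number and the inverse relative gap.

| Method | Error | Estimate |
|---|---|---|
| Lanczos for $f(A)\mathbf b$ (for reference) | $\varepsilon_m$ | two-sided |
| Modified Arnoldi, and the best element of $\mathcal U_m$ | $\varepsilon_{\lfloor m/2\rfloor}^2$ | two-sided |
| Modified Arnoldi with $\mathcal U_m+\mathcal V_m$ in place of $\mathcal U_m$ | $\varepsilon_m$ | upper; two-sided for $m\le n/2$ |
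| Finite differences, small $h$ | $\varepsilon_m+h$ | upper |
| Complex step, small $h$ | $\varepsilon_m+h^2$ | upper |

The lower bound in the second row is our main result. One always has $\varepsilon_{2k}\le\varepsilon_k^2$. The two sides are comparable when convergence is linear, which is the regime described by (2). They can be far apart when it is superlinear. The modified method thus pays for the Jordan blocks until just before it terminates.

**Example 1.1.** Consider $f(x)=\sqrt x$, $A=\mathrm{diag}(1,\dots,n)$ and Gaussian $E,\mathbf b$. For $n=500$ this is [12, Example 1.1]. The bound (2) has the convergence factor $(\sqrt n-1)/(\sqrt n+1)$. We show in Section 3.1 that for $\sqrt{n\log n}\ll m\ll n$ the true errors are, with high probability,

$$
\exp\Big(-(1+o(1))\frac{m^2}{4n}\Big)\ \text{ for modified Arnoldi},\qquad 
\exp\Big(-(1+o(1))\frac{m^2}{2n}\Big)\ \text{ for Lanczos}.
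$$

In the experiment of [12], the modified method is the fastest of the derivative approximations, and its rate is comparable to that for $f(A)\mathbf b$. Our estimates are too coarse to say anything at $n=500$. They show that, in exact arithmetic and with small enough $h$, neither observation persists as $n\to\infty$.

### 1.1 Rank-one directions

For $E$ of rank one there are dedicated methods [10, 11]. We use such directions to explain where the square comes from, through a worst-case bound that involves neither the dimension nor the gaps.

Write $g[x,y]$ for the divided difference of $g$, with $g[x,x]=g'(x)$. In an orthonormal eigenbasis of a symmetric matrix $A$, the Daleckii–Krein formula [9] reads

$$
\big(L_g(A,E)\mathbf b\big)_i=\sum_j g[\lambda_i,\lambda_j]E_{ij}b_j. \tag{4}
$$

For each function in (3) there are a sign $\theta$ and a positive measure $\nu$ on $[0,\infty)$ such that, in the open right half-plane,

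$$
f(x)=f(1)+\theta\int\Big(\frac1{1+s}-\frac1{x+s}\Big)d\nu(s),\qquad f[x,y]=\theta\int\frac{d\nu(s)}{(x+s)(y+s)}. \tag{5}
$$

Here $\nu$ is the unit mass at $0$ for $x^{-1}$, Lebesgue measure for the logarithm, and $\pi^{-1}|\sin\alpha\pi|\,s^\alpha ds$ otherwise.

Given $k+1\ge2$ distinct positive eigenvalues $\lambda_i$, $i\in S$, put

$$
\omega(x)=\prod_{i\in S}(x-\lambda_i),\qquad w_i=\frac1{\omega'(\lambda_i)},\qquad \Phi_S(g)=\sum_{i,j\in S}w_iw_j\,g[\lambda_i,\lambda_j].
$$

The weights $w_i$ annihilate $\Pi_{k-1}$, and $\sum_i w_i/(\lambda_i+s)=-1/\omega(-s)$. For $p\in\Pi_{2k}$, every monomial of $p[x,y]$ has degree less than $k$ in one of its variables. Consequently,

$$
\sum_{i\in S}w_if(\lambda_i)=\theta\int\frac{d\nu(s)}{\omega(-s)},\qquad \Phi_S(f)=\theta\int\frac{d\nu(s)}{\omega(-s)^2},\qquad \Phi_S(p)=0\quad(p\in\Pi_{2k}). \tag{6}
$$

**Theorem 1.2.** *Let $A$ be symmetric positive definite with at least $k+2\ge3$ distinct eigenvalues, and let $f$ be as in (3). There are a unit vector $\mathbf b$ and a rank-one matrix $E$ with $\|E\|_F=1$ such that*

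$$
\mathrm{dist}\big(L_f(A,E)\mathbf b,\ \mathcal U_{2k+1}\big)\ \ge\ \frac{\big(\min_{p\in\Pi_k}\max_\Lambda|f-p|\big)^2}{|f'(\lambda_{\min})|\,(\lambda_{\max}-\lambda_{\min})^2}.
$$

*If every eigenvalue of $A$ is multiple, the same holds with $\mathcal U_{2k+1}+\mathcal V_{2k+1}$ in place of $\mathcal U_{2k+1}$.*

*Proof.* By the alternation theorem [6], there is a set of $k+2$ distinct eigenvalues, with weights $w_i'$ defined as above, such that the minimax error equals $|\sum_i w_i'f(\lambda_i)|/\|w'\|_1$. Remove one of these eigenvalues, $\lambda_*$, and let $S$ index the others. The weights of $S$ are $w_i=w_i'(\lambda_i-\lambda_*)$. Hence

$$
\|w\|_1\le(\lambda_{\max}-\lambda_{\min})\|w'\|_1,\qquad \sum_i w_i'f(\lambda_i)=\sum_{i\in S}w_if[\lambda_i,\lambda_*].
$$

By (5) and the Cauchy–Schwarz inequality in $L^2(\nu)$, the square of the last sum is at most $|\Phi_S(f)|\,|f'(\lambda_*)|$. Since $|f'|$ is decreasing, $|\Phi_S(f)|/\|w\|_1^2$ is at least the claimed bound.

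For $i\in S$, choose unit eigenvectors $\mathbf x_i,\tilde{\mathbf x}_i$ belonging to $\lambda_i$. Take them equal for the first claim and orthogonal for the second. With $a_i=(|w_i|/\|w\|_1)^{1/2}$, define the unit vectors

$$
\mathbf b=\sum_{i\in S} a_i\mathbf x_i,\qquad \mathbf u=\sum_{i\in S}\mathrm{sign}(w_i)\,a_i\mathbf x_i,
$$

and define $\tilde{\mathbf b},\tilde{\mathbf u}$ likewise from the $\tilde{\mathbf x}_i$. For $E=\tilde{\mathbf b}\mathbf u^T$, formula (4) gives $\tilde{\mathbf u}^TL_g(A,E)\mathbf b=\Phi_S(g)/\|w\|_1^2$ for every $g$. By (6), $\tilde{\mathbf u}$ is orthogonal to $\mathcal U_{2k+1}$. In the second case it is also orthogonal to $\mathcal V_{2k+1}$. Taking $g=f$ completes the proof. ∎

These data are degenerate: they depend on $k$, and $E$ annihilates $\mathcal V_k$. The next section shows that the same loss occurs for typical data, at every step up to $n-1$.

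## 2 Spectrum-dependent estimates for $L_f(A,E)\mathbf b$

### 2.1 Preliminaries

From now on, $f$ is as in (3), $n\ge3$, and $A$ is symmetric with eigenvalues

$$
1\le\lambda_1<\dots<\lambda_n=M,\qquad \lambda_{i+1}-\lambda_i\ge1. \tag{7}
$$

Every positive definite matrix with simple eigenvalues can be scaled to this form. One can take $M$ to be the larger of the condition number and $\lambda_n/\min_i(\lambda_{i+1}-\lambda_i)$. Note that $n\le M$. The methods and the Gaussian distribution are orthogonally invariant, so we take $A$ to be diagonal.

We write $X\lesssim Y$ if $X\le CM^cY$, where $C$ depends only on $f$ and $c$ is an absolute constant. We write $X\asymp Y$ if also $Y\lesssim X$. The measures in (5) satisfy

$$
\int\frac{d\nu(s)}{(1+s)^2}=|f'(1)|\le1,\qquad \nu([0,1/n])\gtrsim1. \tag{8}
$$

For $1\le k\le n-1$, a *Fekete set* is a set $S$ of $k+1$ indices that maximizes the product of $|\lambda_i-\lambda_j|$ over all pairs in $S$. Its Lagrange polynomials $\ell_i(x)=w_i\omega(x)/(x-\lambda_i)$ satisfy $|\ell_i|\le1$ on $\Lambda$, because their values there are ratios of Vandermonde determinants. This standard fact provides a nearly optimal residual polynomial whose roots are eigenvalues.

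**Lemma 2.1.** *Let $1\le k\le n-1$. There is a set $T$ of $k$ indices such that $\varphi_k(x)=\prod_{j\in T}(1-x/\lambda_j)$ satisfies*

$$
\max_\Lambda|\varphi_k|\le n\varepsilon_k,\qquad \varphi_k(-s)\ge\max\{1,(1+s)/M\}\quad(s\ge0). \tag{9}
$$

*Moreover,*

$$
\max_\Lambda|f-p|\gtrsim\varepsilon_k\qquad\text{for all }p\in\Pi_{k-1}, \tag{10}
$$

$$
\max_{i,j}\big|(f-p)[\lambda_i,\lambda_j]\big|\gtrsim\varepsilon_k^2\qquad\text{for all }p\in\Pi_{2k}. \tag{11}
$$

*Proof.* Let $S$ be a Fekete set, and let $i_*\in S$ attain $\mu=\max_{i\in S}|\ell_i(0)|$. Set $\varphi_k=\ell_{i_*}/\ell_{i_*}(0)$. Then $\varepsilon_k\le\max_\Lambda|\varphi_k|\le1/\mu$. Interpolating an optimal residual polynomial on $S$ and evaluating at $0$ gives $1\le(k+1)\mu\varepsilon_k$. This proves the first part of (9). The second follows from $\varphi_k(-s)\ge1+s/M$.

For $0\le s\le1/n$ we have $|\omega(-s)|\le(1+s)^n|\omega(0)|\le3|\omega(0)|$. Therefore

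$$
|\omega(-s)|\,\|w\|_1\le3\sum_{i\in S}\lambda_i|\ell_i(0)|\le 3nM/\varepsilon_k .
$$

The integrands in (6) have constant sign. Restricting the integrals to $[0,1/n]$ and using (8) yields

$$
\Big|\sum_{i\in S}w_if(\lambda_i)\Big|\gtrsim\varepsilon_k\|w\|_1,\qquad |\Phi_S(f)|\gtrsim\varepsilon_k^2\|w\|_1^2 .
$$

These two functionals annihilate $\Pi_{k-1}$ and $\Pi_{2k}$, respectively, which gives (10) and (11). ∎

We also need a variant of a familiar estimate from smoothed analysis [14].

**Lemma 2.2.** *Let $G\in\mathbb R^{n\times d}$ have independent centered Gaussian rows, each with covariance at least $\tau^2I$, where $\tau>0$. Let $P$ be a fixed orthogonal projector of rank at least $d$. Then, for every $t>0$,*

$$
\mathrm{Prob}\big(\sigma_{\min}(PG)\le\tau t\big)\le d^{3/2}t .
$$

*Proof.* We may write $G=\tau Z+G_0$, where $Z$ has independent standard normal entries and is independent of $G_0$. If $\sigma_{\min}(PG)\le\tau t$, then some column of $PG$ lies within $\sqrt d\,\tau t$ of the span of the others.

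Fix a column index, and condition on $G_0$ and the other columns of $Z$. Choose a unit vector in the range of $P$ orthogonal to the other $d-1$ columns of $PG$. Its inner product with the remaining column is normal with variance $\tau^2$. It therefore has modulus at most $\sqrt d\,\tau t$ with probability at most $\sqrt d\,t$. A union bound over the columns finishes the proof. ∎

### 2.2 Projection methods: Separate and merged bases

Let $U,V$ be orthonormal bases of subspaces $\mathcal U,\mathcal V\subset\mathbb R^n$, and define

$$
\mathbf y(\mathcal U,\mathcal V)=\begin{bmatrix}U&0\end{bmatrix}f\left(\begin{bmatrix}U^TAU&U^TEV\\0&V^TAV\end{bmatrix}\right)\begin{bmatrix}0\\V^T\mathbf b\end{bmatrix}. \tag{12}
$$

The modified Arnoldi method [12, Algorithm 1] returns $\mathbf y_m=\mathbf y(\mathcal U_m,\mathcal V_m)$. We compare it with the following variant.

> **Algorithm 1: Modified Arnoldi with merged bases**
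>
> 1. Compute bases of $\mathcal U_m$ and $\mathcal V_m$ as in [12].
> 2. Compute an orthonormal basis of $\mathcal W_m=\mathcal U_m+\mathcal V_m$.
> 3. Return $\hat{\mathbf y}_m=\mathbf y(\mathcal W_m,\mathcal V_m)$.

Forming $\mathbf y_m$ already uses the action of $A$ on $\mathcal U_m$ and $\mathcal V_m$, and of $E$ on $\mathcal V_m$. Algorithm 1 thus needs more orthogonalization but no further products with $A$ or $E$. A common basis for both halves of a Krylov subspace is familiar from two-level Arnoldi methods [13], where it saves memory. Here it changes the rate of convergence.

**Lemma 2.3.** *For all $E,\mathbf b$ and $2\le m\le n-1$,*

$$
\|L_f(A,E)\mathbf b-\mathbf y_m\|_2\lesssim\varepsilon_{\lfloor m/2\rfloor}^2\|E\|_2\|\mathbf b\|_2,\qquad \|L_f(A,E)\mathbf b-\hat{\mathbf y}_m\|_2\lesssim\varepsilon_m\|E\|_2\|\mathbf b\|_2 .
$$

*Proof.* We may assume $\|E\|_2=\|\mathbf b\|_2=1$. For $s\ge0$, put $R=(A+sI)^{-1}$ and $R_{\mathcal U}=U(U^TAU+sI)^{-1}U^T$, and define $R_{\mathcal V}$ likewise. By (5) and (12),

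$$
L_f(A,E)\mathbf b-\mathbf y(\mathcal U,\mathcal V)=\theta\int\Big((R-R_{\mathcal U})ER\mathbf b+R_{\mathcal U}E(R-R_{\mathcal V})\mathbf b\Big)d\nu(s).
$$

For any vector $\mathbf x$, the vector $R_{\mathcal U}\mathbf x$ is the best approximation of $R\mathbf x$ from $\mathcal U$ in the norm induced by $A+sI$. This matrix has condition number at most $M$, and $\|R_{\mathcal U}\|_2\le1$. Hence

$$
\|L_f(A,E)\mathbf b-\mathbf y(\mathcal U,\mathcal V)\|_2\le\sqrt M\int\Big(\mathrm{dist}(RER\mathbf b,\mathcal U)+\mathrm{dist}(R\mathbf b,\mathcal V)\Big)d\nu(s). \tag{13}
$$

Choose $(a,k)=(2,\lfloor m/2\rfloor)$ for the first claim and $(a,k)=(1,m)$ for the second. With $\varphi_k$ and $T$ from Lemma 2.1, set

$$
r(x)=\Big(\frac{\varphi_k(x)}{\varphi_k(-s)}\Big)^a,\qquad e(x)=\frac{r(x)}{x+s},\qquad \delta=\frac{\varepsilon_k^a}{(1+s)^2}.
$$

Since $r\in\Pi_m$ and $r(-s)=1$, the function $e$ differs from $1/(x+s)$ by an element of $\Pi_{m-1}$. Thus

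$$
e(A)\mathbf b-R\mathbf b\in\mathcal V_m,\qquad L_e(A,E)\mathbf b+RER\mathbf b\in\mathcal U_m .
$$

By (9), $\max_\Lambda|e|\lesssim\delta$, and so $\mathrm{dist}(R\mathbf b,\mathcal V_m)\lesssim\delta$. The gap condition gives $|e[\lambda_i,\lambda_j]|\lesssim\delta$ for $i\ne j$. For $i\notin T$, taking the logarithmic derivative gives $|e'(\lambda_i)|\le(2n+1)|e(\lambda_i)|\lesssim\delta$. The only terms of (4) that remain to be controlled are

$$
e'(\lambda_i)E_{ii}b_i,\qquad i\in T. \tag{14}
$$

For $a=2$ they vanish, so $\mathrm{dist}(RER\mathbf b,\mathcal U_m)\lesssim\delta$. For $a=1$, consider

$$
q(x)=\sum_{j\in T}\frac{E_{jj}}{\lambda_j+s}\cdot\frac{r(x)}{x-\lambda_j}\ \in\Pi_{m-1}.
$$

We have $q(\lambda_i)=e'(\lambda_i)E_{ii}$ for $i\in T$ and $|q(\lambda_i)|\lesssim\delta$ for $i\notin T$. Subtracting $q(A)\mathbf b\in\mathcal V_m$ therefore cancels the terms (14), and $\mathrm{dist}(RER\mathbf b,\mathcal W_m)\lesssim\delta$. Both claims now follow from (13) and (8). ∎

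The numbers $E_{ii}$ in (14) are the first-order changes of the eigenvalues. The correction $q$ lets the roots of the residual polynomial follow them, whereas within $\mathcal U_m$ we had to double the roots.

The next lemma shows that, for random $E$, no other choice within $\mathcal U_m$ is essentially better. We will use the conditions

$$
M^{-2}\le|b_i|\le M^2,\qquad |E_{ij}|\le M^2,\qquad |E_{ii}|\ge M^{-2}\qquad\text{for all }i,j. \tag{15}
$$

**Lemma 2.4.** *Let $E$ and $\mathbf b$ have independent standard normal entries. With probability at least $1-5/M$, the conditions (15) hold and*

$$
\mathrm{dist}\big(L_f(A,E)\mathbf b,\mathcal U_m\big)\gtrsim\varepsilon_{\lfloor m/2\rfloor}^2\qquad(2\le m\le n-1),
$$

$$
\mathrm{dist}\big(L_f(A,E)\mathbf b,\mathcal W_m\big)\gtrsim\varepsilon_m\qquad(2\le m\le n/2).
$$

*Proof.* The conditions (15) fail with probability at most $2nM^{-2}+(n^2+n)M^{-4}\le3/M$. Condition on a vector $\mathbf b$ that satisfies its part of (15), leaving $E$ unconditioned.

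For $m\le n-1$, equip $\mathcal X_m=\mathrm{span}\{f,x,\dots,x^{m-1}\}$ with

$$
\|e\|_*^2=\min_{\gamma\in\mathbb R}\sum_{j=1}^n\big(e(\lambda_j)-\gamma\big)^2 .
$$

This is a Euclidean norm. Indeed, if $e$ is constant on $\Lambda$, then (10) with $k=m$ and $\varepsilon_m>0$ show that the coefficient of $f$ vanishes. The other coefficients then vanish because $m<n$.

Consider the random linear map $\mathbf z(e)=L_e(A,E)\mathbf b$ on $\mathcal X_m$. By (4), its $i$th component depends only on row $i$ of $E$, so the components are independent Gaussian functionals. Their variances have the common lower bound

$$
\mathrm{Var}\,z_i(e)=\sum_jb_j^2\,e[\lambda_i,\lambda_j]^2\ge M^{-6}\sum_j\big(e(\lambda_j)-e(\lambda_i)\big)^2\ge M^{-6}\|e\|_*^2 .
$$

Apply Lemma 2.2 in an orthonormal basis of $\mathcal X_m$, with $\tau=M^{-3}$ and $t=M^{-4}$. We use $P=I$ and, if $m\le n/2$, also the projector onto $\mathcal V_m^\perp$. The latter has rank $n-m\ge m$ and does not depend on $E$. Outside an event of probability at most $2n^{5/2}M^{-4}\le2/M$, we obtain

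$$
\|P\mathbf z(e)\|_2\ge M^{-7}\|e\|_*\qquad\text{for all }e\in\mathcal X_m, \tag{16}
$$

simultaneously for all these $m$ and $P$. Assume from now on that (15) and (16) hold.

Let $e=f-p$ with $p\in\Pi_{m-1}$. Constants affect neither side of (16), so it applies to $e$. With $P=I$, it gives

$$
|e[\lambda_i,\lambda_j]|\le2\|e\|_*\lesssim\|\mathbf z(e)\|_2\qquad(i\ne j).
$$

To bound the derivatives, solve row $i$ of (4) for its diagonal term:

$$
e'(\lambda_i)=\frac1{E_{ii}b_i}\Big(z_i(e)-\sum_{j\ne i}e[\lambda_i,\lambda_j]E_{ij}b_j\Big).
$$

By (15), $|e'(\lambda_i)|\lesssim\|\mathbf z(e)\|_2$ as well. Since $m-1\le2\lfloor m/2\rfloor$, inequality (11) now gives $\|\mathbf z(e)\|_2\gtrsim\varepsilon_{\lfloor m/2\rfloor}^2$. Minimizing over $p$ proves the first claim.

For the second, let $P$ be the projector onto $\mathcal V_m^\perp$. The distance to $\mathcal W_m$ equals $\min_p\|P\mathbf z(f-p)\|_2$. By (16) and (10), this is $\gtrsim\min_p\|f-p\|_*\gtrsim\varepsilon_m$. ∎

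### 2.3 Finite differences and complex step

Let $F_m(B)=Vf(V^*BV)V^*\mathbf b$ be the Arnoldi approximation of $f(B)\mathbf b$, where $V$ is an orthonormal basis of the Krylov subspace $\mathcal K_m(B,\mathbf b)$. For $B=A$ this is the Lanczos approximation. We will show that the error of $F_m(A+\zeta E)$ has a small Lipschitz constant in $\zeta$. The first step is a basis that depends on $\zeta$ in a controlled way.

**Lemma 2.5.** *Assume (15), let $2\le m\le n-1$, and write $B=A+\zeta E$. On the disk $|\zeta|\le\rho_0=1/(8nM^3)$ there are a matrix $X(\zeta)\in\mathbb C^{n\times m}$, holomorphic in $\zeta$, and polynomials $\varphi^\zeta\in\Pi_m$ with the following properties.*

1. *The columns of $X(\zeta)$ lie in $\mathcal K_m(B,\mathbf b)$, and $X(\bar\zeta)=\overline{X(\zeta)}$.*
2. *$\|X(\zeta)\|_2\lesssim1$, $\ \|X(\zeta)-X(0)\|_2\lesssim|\zeta|$, and $\sigma_{\min}(X(0))\ge M^{-2}$.*
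3. *$\|\varphi^\zeta(B)\|_2\lesssim\varepsilon_m$, and $|\varphi^\zeta(-s)|\gtrsim1+s$ for $s\ge0$.*

*Proof.* On this disk $\|\zeta E\|_2\le1/(8n)$. By the Bauer–Fike theorem and continuity, $B$ has exactly one eigenvalue $\lambda_j(\zeta)$ within $1/(8n)$ of each $\lambda_j$. Being simple, it is holomorphic in $\zeta$. Integrating the resolvent over $|x-\lambda_j|=1/2$ shows that its spectral projector has norm at most $2$.

Given a real polynomial $\psi$ whose roots are simple and belong to $\Lambda$, define $\psi^\zeta$ by moving each root $\lambda_j$ to $\lambda_j(\zeta)$ and keeping the leading coefficient. By (7), each factor $\lambda_i-\lambda_j$ with $i\neq j$, and each factor $\lambda_j+s$, changes by a relative amount of at most $1/(4n)$. Hence $|\psi^\zeta(\lambda_i(\zeta))|\le2|\psi(\lambda_i)|$ for all $i$, and

$$
\|\psi^\zeta(B)\|_2\le4n\max_\Lambda|\psi|,\qquad |\psi^\zeta(-s)|\ge|\psi(-s)|/2 .
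$$

Taking $\psi=\varphi_m$ and using (9) gives property 3.

Let $X(\zeta)$ have the columns $\ell_i^\zeta(B)\mathbf b$, where the $\ell_i$ are the Lagrange polynomials of a Fekete set with $m$ elements. Property 1 is immediate, and $|\ell_i|\le1$ on $\Lambda$ gives $\|X(\zeta)\|_2\lesssim1$. The Schwarz lemma bounds $X(\zeta)-X(0)$. Finally, the rows of $X(0)$ indexed by the Fekete set form a diagonal matrix with entries $b_i$. ∎

**Lemma 2.6.** *There is $h_0\gtrsim1$ such that, under (15), for all $2\le m\le n-1$ and $0<h\le h_0$,*

$$
\|f(A)\mathbf b-F_m(A)\|_2\lesssim\varepsilon_m,
$$

$$
\Big\|L_f(A,E)\mathbf b-\frac{F_m(A+hE)-F_m(A)}h\Big\|_2\lesssim\varepsilon_m+h, \tag{17}
$$

$$
\Big\|L_f(A,E)\mathbf b-\frac{\mathrm{Im}\,F_m(A+\mathrm ihE)}h\Big\|_2\lesssim\varepsilon_m+h^2. \tag{18}
$$

*Proof.* Fix $\eta\in\{1,-1\}$ and put $N_s(\zeta)=X(\eta\zeta)^T(B+sI)X(\zeta)$. By Lemma 2.5,

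$$
N_s(0)\succeq(1+s)M^{-4}I,\qquad \|N_s(\zeta)-N_s(0)\|_2\lesssim(1+s)|\zeta| .
$$

Thus there is a radius $\rho\le\rho_0$ with $\rho\gtrsim1$, independent of $s$ and $m$, such that $\|N_s(\zeta)^{-1}\|_2\le2M^4/(1+s)$ for $|\zeta|\le\rho$. On this disk $X(\zeta)$ has full rank, and

$$
Q_s=X(\zeta)N_s(\zeta)^{-1}X(\eta\zeta)^T(B+sI)
$$

is a projector onto $\mathcal K_m(B,\mathbf b)$ with $\|Q_s\|_2\lesssim1$. Because $\big(1-\varphi^\zeta(x)/\varphi^\zeta(-s)\big)/(x+s)$ belongs to $\Pi_{m-1}$,

$$
(I-Q_s)(B+sI)^{-1}\mathbf b=(I-Q_s)(B+sI)^{-1}\frac{\varphi^\zeta(B)\mathbf b}{\varphi^\zeta(-s)} .
$$

The right-hand side has norm $\lesssim\varepsilon_m/(1+s)^2$. By (8), the function

$$
D(\zeta)=-\theta\int(I-Q_s)(B+sI)^{-1}\mathbf b\,d\nu(s)
$$

is holomorphic in the disk and has norm $\lesssim\varepsilon_m$. The Schwarz lemma gives

$$
\|D(\zeta)-D(0)\|_2\lesssim\varepsilon_m|\zeta| .
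$$

If $\eta\zeta=\bar\zeta$, then $X(\eta\zeta)^T=X(\zeta)^*$, and so $Q_s(B+sI)^{-1}\mathbf b=V(V^*BV+sI)^{-1}V^*\mathbf b$. The numerical range of $B$ lies in the open right half-plane. By (5), therefore,

$$
D(\zeta)=f(B)\mathbf b-F_m(B).
$$

This applies to real $\zeta$ with $\eta=1$ and to imaginary $\zeta$ with $\eta=-1$. The case $\zeta=0$ is the first claim. Since $D(0)$ is real, the Arnoldi errors contribute $\lesssim\varepsilon_m$ to each of (17) and (18).

It remains to bound the errors of the exact difference quotients. The function $\zeta\mapsto f(B)\mathbf b$ has real Taylor coefficients, and it has norm $\lesssim1$ on the disk by the bound on the spectral projectors. For $h\le h_0=\rho/2$, Cauchy's estimates show that these errors are $\lesssim h$ and $\lesssim h^2$, respectively. ∎

### 2.4 The square law

We can now state the main theorem. Recall that $\lesssim$ and $\asymp$ hide factors $CM^c$.

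**Theorem 2.7.** *Let the symmetric matrix $A$ satisfy (7), let $f$ be as in (3), and let $E,\mathbf b$ have independent standard normal entries. With probability at least $1-5/M$, the following statements hold in exact arithmetic, simultaneously for all $2\le m\le n-1$.*

*(a) The Lanczos approximation satisfies $\|f(A)\mathbf b-F_m(A)\|_2\asymp\varepsilon_m$.*

*(b) The modified Arnoldi approximation satisfies*

$$
\|L_f(A,E)\mathbf b-\mathbf y_m\|_2\ \asymp\ \mathrm{dist}\big(L_f(A,E)\mathbf b,\mathcal U_m\big)\ \asymp\ \varepsilon_{\lfloor m/2\rfloor}^2 .
$$

*(c) Algorithm 1 satisfies $\|L_f(A,E)\mathbf b-\hat{\mathbf y}_m\|_2\lesssim\varepsilon_m$, with $\asymp$ if $m\le n/2$.*

*(d) The finite difference and complex step approximations satisfy (17) and (18) for $0<h\le h_0$.*

*Proof.* Work on the event of Lemma 2.4. Since $\mathbf y_m\in\mathcal U_m$ and $\hat{\mathbf y}_m\in\mathcal W_m$, that lemma gives the lower bounds in (b) and (c). The upper bounds follow from Lemma 2.3 and (15). Lemma 2.6 gives (d) and the upper bound in (a). Finally, $F_m(A)=p(A)\mathbf b$ for some $p\in\Pi_{m-1}$, so its error is at least $M^{-2}\max_\Lambda|f-p|\gtrsim\varepsilon_m$ by (10). ∎

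Part (a) is essentially known [4, 8, 15] and is included for comparison. The lower bound in (b) concerns the subspace, so it applies to every method that takes the upper half of $p(\mathcal A)[0;\mathbf b]$ with $\deg p<m$. This includes restarted and rescaled versions of Arnoldi for $\mathcal A$. The second claim of Theorem 1.2 shows that, in the worst case, the improvement from merging is lost when the eigenvalues are multiple. We have not optimized the powers of $M$, and we make no claim about rounding errors.

## 3 Examples

We evaluate Theorem 2.7 analytically for two families of spectra. In both, $M$ is polynomial in $n$, so the hidden factors contribute $O(\log n)$ to the logarithm of the error. All statements about errors hold with probability tending to one.

### 3.1 Equispaced eigenvalues

Let $A=\mathrm{diag}(1,\dots,n)$, so that $M=n$. The rate of $\varepsilon_k$ is known from [2]. We derive it with the remainder term needed here.

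The discrete Chebyshev polynomials $t_j(x)=j!\,\Delta^j\big[\binom xj\binom{x-n}j\big]$ are orthogonal on $\{0,\dots,n-1\}$, with [17, Section 2.8]

$$
\|t_j\|^2=\frac{(n+j)!}{(2j+1)(n-j-1)!}.
$$

At $x=-1$ only one term of the forward difference is nonzero, and $|t_j(-1)|=(n+j)!/n!$. Setting $a_j=(n+j)!\,(n-j)!/(n!)^2$, we find $t_j(-1)^2/\|t_j\|^2=a_{j+1}-a_j$. Expanding $r(x+1)$ in the $t_j$ and telescoping gives

$$
\min_{r\in\Pi_k,\ r(0)=1}\ \sum_{i=1}^nr(i)^2=\frac1{a_{k+1}-1}\qquad(k\le n-1).
$$

This minimum lies between $\varepsilon_k^2$ and $n\varepsilon_k^2$, and $a_k/n\le a_{k+1}-1\le2na_k$. Stirling's formula now yields, uniformly in $k$,

$$
\log\varepsilon_k=-nH(k/n)+O(\log n),
$$

where

$$
H(t)=\frac{(1+t)\log(1+t)+(1-t)\log(1-t)}2=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)} .
$$

By Theorem 2.7, for $2\le m\le n-1$,

$$
\begin{aligned}
\log\|f(A)\mathbf b-F_m(A)\|_2&=-nH(m/n)+O(\log n),\\
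\log\|L_f(A,E)\mathbf b-\mathbf y_m\|_2&=-2nH\big(m/(2n)\big)+O(\log n).
\end{aligned}
$$

The series shows that $2H(t/2)\le H(t)/2$. Up to $O(\log n)$, the modified Arnoldi method therefore has at most half as many correct digits as Lanczos or Algorithm 1. The leading term $H(t)\sim t^2/2$ gives the rates in Example 1.1. For a tolerance with $\log n\ll\log(1/\mathsf{tol})\ll n$, the modified method needs $\sqrt2+o(1)$ times as many steps as Algorithm 1.

Now let $f(x)=\sqrt x$. Theorem 2.7(a), applied to $x^{-1/2}$ and combined with (15), shows that

$$
\min_{q\in\Pi_{m-2}}\max_\Lambda|f'-q|\lesssim\varepsilon_{m-1}.
$$

For $m=\lfloor n/2\rfloor$ this is exponentially smaller in $n$ than the error of $\mathbf y_m$. Hence $W(A)$ cannot be replaced by $\Lambda$ in (2), even at the cost of a factor $\exp(o(n))$.

### 3.2 Outliers and a cluster

Since $\varepsilon_m^2\le\varepsilon_m$, doubling the number of steps compensates for the loss in Theorem 2.7(b), up to the hidden factors. We now show that the factor two cannot be reduced.

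For $d\ge2$, let $\Lambda$ consist of the $d+1$ Chebyshev extreme points of $[2d,2d^3]$ and the cluster $2d^3+1,\dots,2d^3+2d$. The smallest distance between the Chebyshev points is $(d^3-d)(1-\cos(\pi/d))\ge1$. Thus (7) holds, with $n=3d+1$ and $M=2d^3+2d$.

The normalized Chebyshev polynomial is the optimal residual polynomial on its own extreme points, so

$$
\varepsilon_d\ge\Big(\frac{d-1}{d+1}\Big)^d\ge\frac19 .
$$

Let $\omega$ be the monic polynomial whose roots are the $d+1$ Chebyshev points. By symmetry and monotonicity, $|\omega|\le|\omega(0)|$ on the cluster. The residual polynomial $\big(1-x/(2d^3)\big)^j\,\omega(x)/\omega(0)$ therefore shows that

$$
\varepsilon_{d+1+j}\le d^{-2j}.
$$

Take $\mathsf{tol}=d^{-\sqrt d}$ and let $d\to\infty$. By Theorem 2.7, Lanczos and Algorithm 1 reach this tolerance within $d+1+\lceil\sqrt d\rceil$ steps. For every $m\le2d+1$, on the other hand, each element of $\mathcal U_m$ has error at least $d^{-O(1)}$. The modified Arnoldi method and Arnoldi for $\mathcal A$ thus need at least $2-o(1)$ times as many steps as Algorithm 1.
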